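# A Square-Root Law for Homophily in Large Markets with Overlapping Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

Weng, Yang and Wang (2025) show that banks under a leverage requirement separate into homophilous tiers when all of them invest in one industry. We determine the tiers of asset sellers in large markets with any fixed number $k\ge2$ of industries. The $n$ banks are drawn independently, with a positive Lipschitz density of portfolios and capital shortfalls. Almost surely there are $(T+o(1))\sqrt n$ tiers for a constant $T$, and they converge to the unique solution of a differential equation with memory. A typical tier is a thin sheet along a hyperplane.

With two industries, three banks may have no stable partition. In a large market, suppose the limiting hyperplanes are nested and satisfy an explicit inequality. Then the tiers are exactly core stable once an arbitrarily small share of the sellers is set aside. We also prove a partial converse.

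## 1 Introduction

**Motivation** Schelling (1978) asked which aggregate patterns result from individual choices of company. Weng, Yang and Wang (2025), henceforth WYW, give a mechanism that produces homophily without any taste for similarity. Banks must shrink their balance sheets after a shock. Sellers who clear together reduce one another's sales, whereas a credit creator raises them. Sellers therefore exclude banks that would become credit creators in their company, and the market splits into tiers.

WYW state their model for overlapping portfolios in many industries, but analyze homophily for a clearing system with a single industry. There the capital ratio orders the banks, and all banks rank clusters alike. With several industries neither is true, and three questions arise. In which attribute do members of a tier resemble each other? What does the hierarchy look like in a large market? Does it survive when banks from different tiers can regroup?

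**Results** We study the partition obtained by repeatedly removing the maximal bail-in cluster. This is the sellers' side of WYW's iterated weak decomposition.

Theorem 4.1 gives its large-market limit when banks are drawn independently from a positive Lipschitz density. Capital and portfolio may be arbitrarily dependent within this class. The number of tiers is asymptotic to $T\sqrt n$, with the same exponent for every number of industries. Each tier is cut off by a hyperplane, and the hyperplanes follow a deterministic *perfection flow*. The flow has memory because a hyperplane can pivot back over banks that have already left. The sum of squared sales, each divided by bank size, converges to a constant that does not depend on the density.

Theorem 5.1 concerns stability, which can fail for every partition of a small market (Proposition 3.3). Suppose the flow is nested and satisfies one inequality. Then, almost surely for large $n$, no coalition drawn from the first $\tau\sqrt n$ tiers can lower the sales of all its members, for any fixed $\tau<T$. There is no tolerance in payoffs and no limit on coalition size. If the inequality is strictly reversed at an interior price vector, a blocking coalition exists. For symmetric industries we obtain $T$ in closed form and show that both cases occur.

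**Related Literature** The banks play a hedonic game (Banerjee et al., 2001; Bogomolnaia and Jackson, 2002). With one industry it has the common ranking property, and stability follows as in Farrell and Scotchmer (1988). The one-industry recursion also has the form of block segregation in search markets (Burdett and Coles, 1997; Smith, 2006). Sadler and Golub (2021) obtain ordered groups in network games. These results rely on a one-dimensional order.

Existence theorems for large markets, such as Kaneko and Wooders (1986), Che et al. (2019) and Greinecker and Vocke (2026), work with a continuum of agents. Our stability theorem is about finite markets in which both the number and the size of the groups grow, and it depends on the spacing of the tiers at scale $n^{-1/2}$. We borrow the term *nested* from Chiappori et al. (2017), who study sorting along hypersurfaces with transferable utility.

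The closest limit theorem we know is that of Calder and Smart (2020) for convex hull peeling. It rests on monotonicity and viscosity solutions. Our process removes one half-space per round, and we use an energy argument. That argument adapts De Giorgi's method for minimizing movements (Ambrosio et al., 2008). Uniqueness uses a standard estimate for the play operator of hysteresis theory (Brokate and Sprekels, 1996), which we reprove.

Section 2 sets up the model and Section 3 treats finite markets. Sections 4 and 5 state the two theorems, Section 6 discusses examples and scope, and Section 7 concludes. Proofs are in the appendices.

## 2 Model

**Agents** There are $n$ banks and $k\ge2$ industries. Bank $i$ has assets $A_i>0$, a capital ratio $\theta^i\ge\bar\theta$, and a portfolio $\pi_i$ in the simplex $\Delta=\{\pi\in\mathbb R^k_+:\sum_l\pi_l=1\}$.

**Response to Crisis** After a shock $\varepsilon$, the requirement $\bar\theta$ forces bank $i$ to shrink its balance sheet by $A_iL_i$, where
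$$L_i=\frac{\bar\theta-\theta^i+(1-\bar\theta)\varepsilon}{\bar\theta}\le\bar L:=\frac{(1-\bar\theta)\varepsilon}{\bar\theta}.$$
We call $L_i$ the *shortfall* and assume $0<\bar L<1$. Banks with $L_i>0$ are *sellers*.

For vectors, $|\cdot|$ is the maximum norm, $|\cdot|_1$ is the sum norm, and inequalities hold in every coordinate.

### 2.1 Clearing Process

Each cluster $S$ clears separately. The sales $x_i(S)\in\mathbb R$ solve
$$A_iL_i=x_i+A_i\,\pi_i\cdot d\quad(i\in S),\qquad d_l=1-\exp\Big(-\beta_l\sum_{m\in S}x_m\pi_{ml}\Big).\tag{2.1}$$
This is WYW's basic clearing process, except that $\beta_l>0$ may vary across industries. Negative sales are credit creation. We call $d=d_S$ the cluster's *devaluation*.

On $(-\infty,1)^k$ define
$$G(d)=\sum_l\frac{d_l+(1-d_l)\log(1-d_l)}{\beta_l},\qquad g_l(d)=\partial_lG(d)=-\frac{\log(1-d_l)}{\beta_l}.$$
The function $G$ is strictly convex with minimum $G(0)=0$. The vector $g(d)$ lists the industry sales needed to produce $d$.

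### 2.2 Clusters and Stability

As in WYW, each bank prefers smaller $x_i$.

**Definition 2.1 (Stability).** A nonempty coalition $S$ *blocks* a partition if every $i\in S$ has strictly smaller sales in $S$ than in its own cluster. A partition of a set of banks is *stable* if no coalition of these banks blocks it.

**Definition 2.2 (Maximal Bail-in Cluster).** A subset $S$ of a set $\mathcal P$ of banks is a *maximal bail-in cluster* of $\mathcal P$ if $x_i(S)>0$ for all $i\in S$ and $x_m(S\cup\{m\})\le0$ for all $m\in\mathcal P\setminus S$.

With one industry this is WYW's definition, up to ties.

## 3 Properties of Equilibrium

### 3.1 Existence and Uniqueness of Tiers

**Lemma 3.1.** *(a) System (2.1) has a unique solution for every cluster.*

*(b) Every set $\mathcal P$ has a unique maximal bail-in cluster. It equals $\{i\in\mathcal P:L_i>\pi_i\cdot d\}$, where $d\ge0$ is its devaluation and is the unique solution of*
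$$g(d)=\sum_{i\in\mathcal P}A_i\pi_i\,(L_i-\pi_i\cdot d)_+.\tag{3.1}$$
*It is nonempty exactly when $\mathcal P$ contains a seller.*

Let $\mathcal B_1$ be the maximal bail-in cluster of the market, $\mathcal B_2$ that of the remaining banks, and so on. The nonempty *tiers* $\mathcal B_1,\dots,\mathcal B_J$ partition the sellers. From now on $x_i$ denotes a seller's sales in its own tier.

Let $d^j$ be the devaluation of $\mathcal B_j$, with $d^0=\bar L\mathbf 1$ and $d^j=0$ for $j>J$. We call the hyperplane $L=\pi\cdot d^j$ the $j$th *cut*. With $U^j(\pi)=\min_{0\le m\le j}\pi\cdot d^m$,
$$i\in\mathcal B_j\iff U^j(\pi_i)<L_i\le U^{j-1}(\pi_i).$$

### 3.2 Hierarchy

**Proposition 3.2 (Energy Inequality).** *In every market:*

*(a) All $d^j$ lie in a box $D=[0,\bar d]^k$, where $\bar d<1$ depends only on $\bar L$ and $\beta_1,\dots,\beta_k$.*

*(b) For every $j\ge1$, $\ \sum_{i\in\mathcal B_j}x_i^2/A_i\le G(d^{j-1})-G(d^j)$.*

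*(c) Let $0\le a<b\le J$, let $W$ be the total assets of $\mathcal B_{a+1},\dots,\mathcal B_b$, and let $\Lambda=\log\big(G(d^a)/G(d^b)\big)$. Then $b-a\le\Lambda+(\Lambda W\max_l\beta_l)^{1/2}$.*

The ratio $x_i/A_i$ is the height of bank $i$ above its own cut. By (b), the asset-weighted sum of squared heights is at most $G(\bar L\mathbf 1)$, however many banks there are.

### 3.3 Example

**Proposition 3.3.** *There is a market with three sellers, two industries and $\beta_1=\beta_2$ in which no partition is stable.*

In this market the three pairs block one another in a cycle.

## 4 Characterization of Perfection in Large Markets

### 4.1 Definitions

Integrals without a stated domain are over $\Delta$, with normalized Lebesgue measure. We write $|V|$ for the measure of $V\subseteq\Delta$.

**Assumption A.** The market consists of the first $n$ terms of an i.i.d. sequence $(A_i,\pi_i,L_i)$, with $k$, $\bar L$ and the $\beta_l$ fixed. Assets lie in a compact subset of $(0,\infty)$, and $\mathbb P(L_i\le0)>0$. There is a strictly positive Lipschitz function $f$ on $\Delta\times[0,\bar L]$ such that, for all bounded measurable $\phi$,
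$$\mathbb E\big[A_i\phi(\pi_i,L_i)\mathbb 1_{L_i>0}\big]=\int\!\!\int_0^{\bar L}\phi f\,dL\,d\pi .$$

**Definition 4.1 (Perfection Flow).** Let $0<T<\infty$. Let $d:[0,T]\to[0,1)^k$ be continuous, with $d(t)=0$ exactly at $t=T$. Suppose $d(t)=\bar L\mathbf 1-\int_0^tv(s)\,ds$ for $t<T$, where $v$ is right-continuous and locally bounded on $[0,T)$. Put
$$U_t(\pi)=\min_{s\le t}\pi\cdot d(s),\qquad F_t=\{\pi\in\Delta:\pi\cdot d(t)=U_t(\pi)\}.$$
The pair $(T,d)$ is a *perfection flow* if for every $t<T$
$$g(d(t))=\frac12\int_{F_t}\pi\,\big(\pi\cdot v(t)\big)_+^2\,f\big(\pi,\pi\cdot d(t)\big)\,d\pi.\tag{4.1}$$
We set $d(t)=0$ for $t>T$.

Equation (4.1) is market clearing within one tier. A layer of thickness $(\pi\cdot v)_+/\sqrt n$ supplies sales $\frac12(\pi\cdot v)_+^2f$ at portfolio $\pi$. Only portfolios in $F_t$ contribute, because elsewhere no banks remain next to the cut.

### 4.2 Limit Theorem

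Let $j(t)=\lceil t\sqrt n\rceil$, and let $\rho_j=\sqrt n\,(U^{j-1}-U^j)$ be the rescaled thickness of tier $j$.

**Theorem 4.1 (Square-Root Law).** *Under Assumption A there is exactly one perfection flow $(T,d)$. Almost surely, as $n\to\infty$:*

1. *Hierarchy: $J/\sqrt n\to T$ and $\sup_{t\ge0}|d^{j(t)}-d(t)|\to0$.*
2. *Homophily: for every $\tau<T$, $\ \rho_{j(t)}(\pi)\to(\pi\cdot v(t))_+\mathbb 1_{F_t}(\pi)$ in $L^3([0,\tau]\times\Delta)$.*
3. *Sales: with sums over all sellers,*
$$\frac1{\sqrt n}\sum_ix_i\to\int_0^T|g(d(t))|_1\,dt,\qquad\sum_i\frac{x_i^2}{A_i}\to\frac23\,G(\bar L\mathbf 1).$$

Homophily is therefore one-dimensional. Members of a typical tier agree in the index $L-\pi\cdot d^j$ up to order $n^{-1/2}$, while the tier extends over a set of portfolios of positive volume. The flow determines the weights in this index.

### 4.3 Proof Outline

Given the earlier tiers, the remaining banks are still independent. This yields a discrete version of (4.1). The limit cannot be taken directly, since successive tiers might tilt back and forth and (4.1) is quadratic in thickness. An energy balance excludes such oscillation. The same balance shows that a transform of $G(d(t))$ is concave, which makes the velocity right-continuous. A contraction argument on short intervals then gives uniqueness.

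## 5 Micromotives and Stability

Call the flow *nested* if $v(t)>0$ for all $t<T$. Each type $(\pi,L)$ with $0<L\le\bar L$ then lies on exactly one hyperplane $L=\pi\cdot d(t)$. For this $t$ put
$$\sigma(\pi,L)=\tfrac12\big(\pi\cdot v(t)\big)^2f(\pi,L),$$
and put $\sigma=0$ for other $L$. For any devaluation $d$ define
$$R(d)=\int\pi\,\sigma(\pi,\pi\cdot d)\,d\pi .$$
Equation (4.1) says that $R=g$ along the flow.

**Theorem 5.1 (Emergence of Stability).** *Suppose Assumption A holds and the flow is nested.*

*(a) Suppose that for every $d\in(-\infty,1)^k$ with a positive coordinate, some industry $l$ has $R_l(d)<3g_l(d)$. Fix $\tau\in(0,T)$. Almost surely, for all large $n$, the tiers $\mathcal B_1,\dots,\mathcal B_{j(\tau)}$ form a stable partition of their union.*

*(b) Suppose $R(d)>3g(d)$ for some $d\in(0,\bar L)^k$. Then for some $\tau<T$, almost surely, for all large $n$, this partition is blocked.*

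The sellers left out in (a) have shortfall at most $|d(\tau)|+o(1)$. Their limiting share tends to zero as $\tau\uparrow T$.

The constant 3 comes from the spacing of the tiers. A coalition with devaluation $d$ obtains sales only from banks between its hyperplane and the next cut above it. Banks higher up would sell more than they do now. The available sales are proportional to the square of this gap. If the hyperplane crosses many cuts, the gap is a uniformly distributed fraction $u$ of a tier's thickness, and $\int_0^1u^2du=1/3$. The coalition can thus raise only $R(d)/3$, and it needs $g(d)$. Hyperplanes close to a cut require a separate argument.

## 6 Discussion

### 6.1 Symmetric Industries

**Corollary 6.1.** *Suppose Assumption A holds, all $\beta_l$ equal $\beta$, and $f$ is invariant under permutations of the industries. Let $\bar f(L)=\int f(\pi,L)\,d\pi$. Then the flow is nested and*
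$$T=\int_0^{\bar L}\Big(\frac{\beta\bar f(u)}{-2k\log(1-u)}\Big)^{1/2}du.$$
*The hypothesis of Theorem 5.1(a) holds whenever*
$$\chi:=\int\max_{0\le L\le\bar L}\frac{f(\pi,L)}{\bar f(L)}\,d\pi<3.$$
*There are also symmetric markets that satisfy the hypothesis of Theorem 5.1(b).*

The number $\chi$ measures the dependence between portfolio and shortfall, and equals 1 under independence. Moderate dependence preserves stability, and strong dependence can destroy it.

### 6.2 Scope

Flows need not be nested. Take $k=2$ and $f$ constant. If $v(0)\ge0$, the two coordinates on the right of (4.1) at $t=0$ have ratio at most 3. Hence $v(0)$ has a negative coordinate when $\beta_2>3\beta_1$. Theorem 4.1 covers such markets, but Theorem 5.1 does not.

We also leave open the cases between (a) and (b), coalitions that involve the last tiers or non-sellers, and the uniqueness of stable partitions.

## 7 Conclusion

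In large markets satisfying Assumption A, WYW's mechanism sorts sellers along one endogenous index into order $\sqrt n$ tiers, and a single flow describes the whole hierarchy. When that flow is nested and satisfies the inequality of Theorem 5.1(a), all but the last tiers are exactly stable, although stable partitions need not exist in small markets.

## A Finite Markets

### A.1 Proof of Lemma 3.1

**Proof of (a).** System (2.1) is equivalent to $x_i=A_i(L_i-\pi_i\cdot d)$ together with
$$\Gamma_S(d):=g(d)-\sum_{i\in S}A_i\pi_i(L_i-\pi_i\cdot d)=0.$$
The map $\Gamma_S$ is the gradient of $G(d)+\frac12\sum_SA_i(L_i-\pi_i\cdot d)^2$. This function is strictly convex, tends to infinity as a coordinate tends to $-\infty$, and has infinite slope at $d_l=1$. It therefore has exactly one critical point.

**Proof of (b).** The same argument, with positive parts, shows that (3.1) has a unique solution. It is nonnegative because $g(d)\ge0$.

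For $m\notin S$ write $d'=d_{S\cup\{m\}}$ and $x=x_m(S\cup\{m\})$. Then $\Gamma_S(d')=x\pi_m$. Monotonicity of $\Gamma_S$ gives $x\,\pi_m\cdot(d'-d_S)\ge0$, and $d'=d_S$ if $x=0$. Hence
$$L_m-\pi_m\cdot d_S=x/A_m+\pi_m\cdot(d'-d_S)$$
has the sign of $x$. So $S$ is a maximal bail-in cluster exactly when $S=\{i\in\mathcal P:L_i>\pi_i\cdot d_S\}$. Such sets correspond to solutions of (3.1). The empty set, with $d=0$, qualifies exactly when there is no seller. ∎

### A.2 Proof of Proposition 3.2

We use $g(d^j)=\sum_{\mathcal B_j}x_i\pi_i$ throughout.

**Proof of (a).** We have $g(d^j)\cdot(d^j-\bar L\mathbf 1)=\sum_{\mathcal B_j} x_i(\pi_i\cdot d^j-\bar L)\le0$. Each term $g_l(d)(d_l-\bar L)$ is bounded below and tends to infinity as $d_l\to1$.

**Proof of (b).** By convexity,
$$G(d^{j-1})-G(d^j)\ge\sum_{\mathcal B_j}x_i\,\pi_i\cdot(d^{j-1}-d^j)\ge\sum_{\mathcal B_j}x_i\big(U^{j-1}(\pi_i)-\pi_i\cdot d^j\big)\ge\sum_{\mathcal B_j}\frac{x_i^2}{A_i}.\tag{A.1}$$

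**Proof of (c).** Let $\beta=\max_l\beta_l$ and let $W_j$ be the assets of $\mathcal B_j$. Since $d_l\le\beta g_l(d)$, Cauchy–Schwarz and (b) give
$$G(d^j)\le d^j\cdot g(d^j)\le\beta\Big(\sum_{\mathcal B_j}x_i\Big)^2\le\beta W_j\big(G(d^{j-1})-G(d^j)\big).$$
Thus $\log\big(G(d^{j-1})/G(d^j)\big)\ge1/(1+\beta W_j)$. Summing gives $\Lambda\ge(b-a)^2/(b-a+\beta W)$, which implies the claim. ∎

### A.3 Proof of Proposition 3.3

Take $\beta_1=\beta_2=10$, assets $(1,\frac54,1)$, portfolios $(1,0)$, $(\frac1{10},\frac9{10})$, $(\frac12,\frac12)$, and shortfalls $\lambda\ell$ with $\ell=(13,6,6)$. By the implicit function theorem, $x(S)/\lambda\to M_{SS}^{-1}\ell_S$ as $\lambda\downarrow0$, where
$$M=\operatorname{diag}(1/A_i)+10(\pi_i\cdot\pi_m)_{im}=\begin{pmatrix}11&1&5\\1&9&5\\5&5&6\end{pmatrix}.$$
The limits are:

| Cluster | Bank 1 | Bank 2 | Bank 3 |
|---|---|---|---|
| alone | 13/11 | 2/3 | 1 |
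| {1,2} | 111/98 | 53/98 | |
| {2,3} | | 6/29 | 24/29 |
| {1,3} | 48/41 | | 1/41 |

For small $\lambda$, the pair $\{2,3\}$ blocks the partition containing $\{1,2\}$, and $\{1,3\}$ blocks the one containing $\{2,3\}$. The pair $\{1,2\}$ blocks the one containing $\{1,3\}$, and also the partition into singletons. In the grand coalition bank 1 has limit $251/138>13/11$, so it blocks alone. ∎

## B Estimates for Random Markets

Put $h=n^{-1/2}$. Positive constants $c,C$ may depend on the primitives and on a fixed $\tau$ or $\gamma$, but not on $n$ or $j$. For $w\ne0$,
$$\big|\{\pi:|\pi\cdot w|\le\zeta|w|\}\big|\le C\zeta.\tag{B.1}$$
Indeed, if $\zeta\le\frac12$ and the set is nonempty, two coordinates of $w$ differ by at least $|w|/2$, so the set lies in a strip of width $C\zeta$. In particular, a linear form that vanishes on a set of positive measure is zero.

**Lemma B.1.** *Let $\delta_j=\max(U^{j-1}-U^j)$ and $f^j(\pi)=f(\pi,U^j(\pi))$. Almost surely, uniformly in $j\ge1$,*
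$$g(d^j)=\tfrac12\int\pi\rho_j^2f^j+o(1).\tag{B.2}$$
*For every $\gamma>0$, uniformly over $j\ge1$ with $G(d^j)\ge\gamma$,*
$$G(d^{j-1})-G(d^j)\ge(1-o(1))\frac h2\int\rho_j^3f^j\ge c\,\delta_j,\tag{B.3}$$
$$\sum_{\mathcal B_j}\frac{x_i^2}{A_i}=(1+o(1))\frac h3\int\rho_j^3f^j.\tag{B.4}$$

**Proof.** Since $J\le n$, we may assume $j\le n+1$. Condition on the sets $\mathcal B_1,\dots,\mathcal B_{j-1}$ and on their members' attributes. By Lemma 3.1, the only resulting restriction on any other bank is $L_i\le U^{j-1}(\pi_i)$. The remaining banks are therefore i.i.d. with the law conditioned on this event.

Let $\lambda$ be their number divided by $n$ times the probability of this event. That probability is at least $\mathbb P(L_i\le0)>0$. The functions $U^{j-1}$ are uniformly Lipschitz, so the events admit finitely many brackets at each accuracy. The strong law then gives $\lambda\to1$ almost surely, uniformly in $j$.

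For $d\in D$ put $y=(U^{j-1}-\pi\cdot d)_+$ and $\delta=\max y$. Consider the sums
$$\Sigma_\phi=\sum A_i(L_i-\pi_i\cdot d)_+\,\phi(\pi_i,L_i)$$
over the remaining banks, where $\phi$ is $\pi_l$, $y$ or $(L-\pi\cdot d)_+$. The summands lie in $[0,B]$, with $B=C\delta$ in the first case and $B=C\delta^2$ in the others. The conditional mean $M_\phi$ is $\lambda(1+O(\delta))$ times, respectively,
$$\frac n2\int\pi_ly^2f,\qquad\frac n2\int y^3f,\qquad\frac n3\int y^3f,$$
with $f$ evaluated at $(\pi,\pi\cdot d)$ on $\{y>0\}$.

Apply Bernstein's inequality for each $j$ and each $d$ on a grid of mesh $n^{-10}$. The quantities $\Sigma_\phi$, $M_\phi$ and $B$ are $Cn$-Lipschitz in $d$. By Borel–Cantelli, almost surely, for all large $n$, all $j$ and all $d\in D$,
$$|\Sigma_\phi-M_\phi|\le C\big(\sqrt{M_\phi B\log n}+B\log n\big)+n^{-2}.\tag{B.5}$$

Take $d=d^j$, so that $y=h\rho_j$, $\delta=\delta_j$ and $\Sigma_{\pi_l}=g_l(d^j)\le C$. Then (B.5) gives $n\int y^2\le C\log n$. As $y$ is Lipschitz, $\int y^2\ge c\delta_j^{k+1}$. Hence $\delta_j\log n\to0$ uniformly, and (B.5) yields (B.2).

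If $G(d^j)\ge\gamma$, then $c\le n\int y^2\le C$, and so $\delta_j\ge ch$. The function $y$ is concave on the convex set $\{y>0\}$. Shrinking this set by one half toward a maximizer shows that $y\ge\delta_j/2$ on a fraction at least $2^{1-k}$ of it. Thus $\int y^3\ge c\delta_j\int y^2$. The last two means are therefore of exact order $\delta_j$, and their errors in (B.5) are $o(\delta_j)$. This gives (B.4) and, with (A.1), also (B.3). ∎

**Lemma B.2.** *Almost surely, for all large $n$ and all $\gamma>0$, at most $C\gamma^{1/4}\sqrt n+C\log^2n$ tiers have $G(d^j)\le\gamma$. Here $C$ does not depend on $\gamma$.*

**Proof.** On $D$ we have $G(d)\ge c|d|^2$. Group the tiers according to $4^{-m-1}<G(d^j)\le4^{-m}$. In each group, all tiers except the first consist of banks with $0<L_i\le C2^{-m}$. By the Chernoff bound and Borel–Cantelli, there are at most $C(n2^{-m}+\log n)$ such banks, simultaneously for $m\le\log_2n+1$.

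Proposition 3.2(c), with $\Lambda\le\log4$, bounds the number of tiers in the group by $C(n2^{-m}+\log n)^{1/2}$. The groups with $m>\log_2n$ together contain at most $1+C\log n$ tiers. Now sum over $m$. ∎

## C Proof of Theorem 4.1

Fix a realization for which Lemmas B.1 and B.2 hold.

### C.1 Compactness

By (B.2), $\|U^m-U^j\|_{L^2}\le Ch(j-m)$ for $m<j$. These functions are uniformly Lipschitz, so $\|U^m-U^j\|_\infty$ is uniformly small when $h(j-m)$ is small.

Members of $\mathcal B_j$ satisfy $\pi_i\cdot d^m\ge L_i>\pi_i\cdot d^j$. Hence $g(d^j)\cdot(d^m-d^j)\ge0$. Also, $g(d^m)$ is a nonnegative combination of portfolios with $\pi\cdot d^m=U^m(\pi)$, including when $m=0$. Therefore
$$c|d^m-d^j|^2\le\big(g(d^m)-g(d^j)\big)\cdot(d^m-d^j)\le C\|U^m-U^j\|_\infty.$$

Lemma B.2 gives $J=O(\sqrt n)$. By Arzelà–Ascoli, every subsequence has a further subsequence along which $d^{j(t)}\to d(t)$ and $U^{j(t)}\to U_t=\min_{s\le t}\pi\cdot d(s)$ uniformly, with $d$ continuous.

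Write $G_t=G(d(t))$ and $f_t(\pi)=f(\pi,U_t(\pi))$, and define $F_t$ as in Definition 4.1. The function $G_t$ is nonincreasing. Let $T\in(0,\infty)$ be its first zero, and fix $\tau<T$.

### C.2 Strong Convergence

Norms in this subsection are taken on $[0,\tau]\times\Delta$ with weight $f_t$. Let $\nu=\limsup\|\rho_{j(t)}\|_3$. Summing (B.3) gives $\nu^3\le2(G_0-G_\tau)$ and
$$\|U_s-U_t\|_\infty\le C(G_s-G_t)\qquad(s\le t\le\tau).\tag{C.1}$$

Thus $\rho_{j(t)}$ converges weakly in $L^3$ to $p_t=-\partial_tU_t$. Along a further subsequence, $\rho_{j(t)}^2$ converges weakly in $L^{3/2}$ to some $q_t\ge0$. If $\pi\notin F_t$, then $\rho_{j(t)}(\pi)=0$ for large $n$. So $p_t$ and $q_t$ vanish almost everywhere off $F_t$.

By (B.2), $g(d(t))=\frac12\int\pi q_tf_t$ for almost every $t$. For such $t$, convexity gives
$$2(G_t-G_{t+\eta})\le\int q_t\,\pi\cdot\big(d(t)-d(t+\eta)\big)f_t\le\int q_t\,(U_t-U_{t+\eta})f_t.\tag{C.2}$$
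Integrate over $t\in[0,\tau-\eta]$, divide by $\eta$ and let $\eta\downarrow0$. The difference quotients converge to $p$ in $L^3$, so
$$\nu^3\le2(G_0-G_\tau)\le\|q\|_{3/2}\|p\|_3\le\nu^2\|p\|_3\le\nu^3.$$

Hence $\|p\|_3=\nu$. By uniform convexity, $\rho_{j(t)}\to p_t$ strongly in $L^3$, and $q=p^2$. Since $\tau$ was arbitrary, for $t<T$,
$$g(d(t))=\tfrac12\int\pi p_t^2f_t\ \text{ a.e.},\qquad I(t):=\int_0^t\!\!\int p_s^3f_s\,ds=2(G_0-G_t).\tag{C.3}$$

### C.3 The Limit Is a Perfection Flow

**A variational problem.** For $t<T$ define
$$\Phi_t(w)=3g(d(t))\cdot w-\tfrac12\int_{F_t}(\pi\cdot w)_+^3f_t,\qquad E(t)=\sup_{w\in\mathbb R^k}\Phi_t(w).$$
The function $\Phi_t$ is concave, and its critical points are the solutions $v(t)$ of (4.1). The map $t\mapsto F_t$ has a closed graph, so $E$ is lower semicontinuous by Fatou's lemma.

Suppose $u\ge0$ vanishes off $F_t$ and $\frac12\int\pi u^2f_t=g(d(t))$. Then
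$$\int u^3f_t-\Phi_t(w)=\int_{F_t}\kappa(u,\pi\cdot w)f_t,\tag{C.4}$$
where
$$\kappa(u,y)=u^3-\tfrac32u^2y+\tfrac12y_+^3=(u-y_+)^2\big(u+\tfrac12y_+\big)+\tfrac32u^2(-y)_+.$$
We have $\kappa\ge0$, with equality exactly when $u=y_+$. Taking $u=p_t$ shows that $E\le I'$ almost everywhere.

For $w\ne0$, $\Phi_t(rw)\to-\infty$ as $r\to\infty$, unless $\pi\cdot w<0$ almost everywhere on $F_t$ and $g(d(t))\cdot w\ge0$. In that exceptional case $\liminf_r\Phi_t(rw+a\mathbf 1)\ge3a|g(d(t))|_1$ for all $a>0$, so $E(t)=\infty$. Hence $\Phi_t$ has a maximizer $v(t)$ whenever $E(t)<\infty$. The exceptional case is impossible at $t=0$, where $F_0=\Delta$ and $g>0$. So $E(0)<\infty$.

Put $u_t=(\pi\cdot v(t))_+\mathbb 1_{F_t}$. By (C.4) and (B.1), the maximizer is unique and $E(t)=\int u_t^3f_t$.

**Concavity.** Let $s<t\le\tau$ with $E(s)<\infty$, and put $z=I(t)-I(s)$. By (C.1) there is a constant $K>0$ with $f_s\le e^{2Kz}f_r$ for $r\in[s,t]$. Argue as in (C.2) with $u_s^2$ in place of $q_s$, and apply Hölder's inequality:
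$$z\le\int_s^t\!\!\int u_s^2p_rf_s\,dr\le\big((t-s)E(s)\big)^{2/3}\big(e^{2Kz}z\big)^{1/3}.$$
Thus $ze^{-Kz}\le(t-s)E(s)$.

Put $\Psi=-e^{-3KI}/(3K)$. For small $z$ we have $(1-e^{-3Kz})/(3K)\le ze^{-Kz}$. So there is $\eta_0>0$ such that, for all $s<t\le\tau$ with $t-s\le\eta_0$,
$$\Psi(t)-\Psi(s)\le(t-s)\,e^{-3KI(s)}E(s).\tag{C.5}$$
For almost every $s$ the right side is at most $(t-s)\Psi'(s)$. Differentiating shows that $s\mapsto(\Psi(t)-\Psi(s))/(t-s)$ is nonincreasing in this range. Hence $\Psi$ is concave on short intervals, and so on $[0,\tau]$.

By (C.5), its right derivative satisfies $\Psi'_+\le e^{-3KI}E$ everywhere on $[0,\tau)$. The reverse inequality holds almost everywhere. It then holds everywhere, because $E$ is lower semicontinuous and $\Psi'_+$ is right-continuous.

Consequently $E$ is bounded and right-continuous on $[0,\tau)$, and $E=I'$ almost everywhere. By (C.4), $p_t=u_t$ for almost every $t$.

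**The velocity.** On $[0,\tau)$ we have $\int u_t^2f_t=2|g(d(t))|_1\ge c$ and $\int u_t^3f_t\le C$. By Hölder's inequality, the strip in (B.1) carries at most $C\zeta^{1/3}$ of the first integral. Therefore
$$\int u_t^2\,|\pi\cdot w|\,f_t\ge c|w|\quad\text{for all }w.\tag{C.6}$$
Taking $w=v(t)$ shows that $v$, and hence $p$, is bounded.

As $t\downarrow s$ we have $|F_t\setminus F_s|\to0$. It follows that
$$\int_{F_s}\kappa\big(u_t,\pi\cdot v(s)\big)f_t=E(t)-\Phi_s(v(s))+o(1)\to0.$$
So $\pi\cdot v(t)\to\pi\cdot v(s)$ in measure on $\{u_s>0\}$, and $v$ is right-continuous.

For $s<t<\tau$ let $w=d(s)-d(t)$. Then $\int u_s^2(\pi\cdot w)f_s\ge2(G_s-G_t)\ge0$, while $\pi\cdot w\le U_s-U_t\le C(t-s)$ on $F_s$. By (C.6), $|w|\le C(t-s)$, so $d$ is Lipschitz.

The nonnegative function $t\mapsto\pi\cdot d(t)-U_t(\pi)$ has derivative zero almost everywhere on its zero set. Hence $p_t=-\pi\cdot\dot d(t)$ almost everywhere on $F_t$. Comparing with $p_t=u_t$ on $\{u_t>0\}$ gives $\dot d=-v$. Thus $(T,d)$ is a perfection flow.

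### C.4 Uniqueness

Suppose two flows $d,\tilde d$ agree on $[0,s]$, with $s<\min(T,\tilde T)$. They have the same $\Phi_s$, so $v(s)=\tilde v(s)=:w\ne0$. For small $\eta$ put $X=\int_s^{s+\eta}|v-\tilde v|\,dt$. We show that $X=0$.

Fix $\pi$. Let $p=-\partial_tU=(\pi\cdot v)_+\mathbb 1_{F_t}$ and $y=\pi\cdot d-U\ge0$, and define $\tilde p,\tilde y$ likewise. Almost everywhere, $\dot y=p-\pi\cdot v$ and $py=0$. We claim that
$$\frac d{dt}|y-\tilde y|+|p-\tilde p|\le|v-\tilde v|\quad\text{a.e.}$$
Where $y>\tilde y$, we have $p=0$ and $\frac d{dt}(y-\tilde y)=-\tilde p-\pi\cdot(v-\tilde v)$. The case $y<\tilde y$ is symmetric. Almost everywhere on $\{y=\tilde y\}$ the derivatives agree, so $p-\tilde p=\pi\cdot(v-\tilde v)$. This proves the claim, and integration gives
$$\int_s^{s+\eta}|p-\tilde p|\,dt\le X\quad\text{for every }\pi.\tag{C.7}$$

Divide $\Delta$ into three sets:

- $V_\eta$ consists of the $\pi\in F_s$ with $\pi\cdot v>0$ and $\pi\cdot\tilde v>0$ throughout $[s,s+\eta]$. There $p=\pi\cdot v$ and $\tilde p=\pi\cdot\tilde v$.
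- $V'_\eta$ consists of the $\pi$ for which $U$ and $\tilde U$ are constant on $[s,s+\eta]$. There $p=\tilde p=0$.
- $V''_\eta$ is the rest.

By right-continuity, each $\pi\in F_s$ with $\pi\cdot w>0$ lies in $V_\eta$ for small $\eta$. Each $\pi$ with $\pi\notin F_s$ or $\pi\cdot w<0$ lies in $V'_\eta$ for small $\eta$. Hence $|V''_\eta|\to0$.

Subtracting the two equations (4.1) gives $\big|\int\pi(p^2-\tilde p^2)f_t\big|\le CX$, because $g$ and $f$ are Lipschitz on the relevant compact sets. The contribution of $V_\eta$ is $H_t(v-\tilde v)$, where
$$H_t=\int_{V_\eta}\pi\pi^{\top}\,\pi\cdot(v+\tilde v)\,f_t.$$
For small $\eta$ this matrix is uniformly positive definite. Therefore
$$c|v-\tilde v|\le CX+C\int_{V''_\eta}|p-\tilde p|.$$
Integrating in time and using (C.7) gives $cX\le C(\eta+|V''_\eta|)X$. So $X=0$ for small $\eta$. The flows thus agree up to $\min(T,\tilde T)$, and $T=\tilde T$.

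### C.5 Completion

All subsequential limits equal the unique flow. This gives the uniform convergence in part 1, and part 2.

Since $d(\tau)\ne0$ for $\tau<T$, we have $\liminf hJ\ge T$. Since $G(d^{j(T)})\to0$, Lemma B.2 gives $\limsup hJ\le T$.

The first limit in part 3 follows from $\sum_{\mathcal B_j}x_i=|g(d^j)|_1$. For the second, (B.4) and (C.3) show that the first $j(\tau)$ tiers contribute $\frac13I(\tau)+o(1)=\frac23(G_0-G_\tau)+o(1)$. The remaining tiers contribute at most $G_\tau+o(1)$ by Proposition 3.2(b). Let $\tau\uparrow T$. ∎

## D Proofs of Theorem 5.1 and Corollary 6.1

In D.1–D.3 the flow is nested, so $F_t=\Delta$ and $d(t)>0$ for $t<T$. Fix $\tau\in(0,T)$, and put $N=j(\tau)$ and $v^j=(d^{j-1}-d^j)/h$.

### D.1 Preliminaries

**Lemma D.1.** *The velocity $v$ is continuous, and almost surely $\max_{1\le j\le N}|v^j-v(jh)|\to0$.*

**Proof.** The concave function $\Phi_t$ has a unique maximizer. Hence $\nabla\Phi_t(w_n)\to0$ implies $w_n\to v(t)$. Applying this to $w_n=v(t_n)$ with $t_n\to t$ proves continuity.

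Take $\zeta>0$ smaller than all coordinates of $v$ on $[0,\tau]$. Suppose that for infinitely many $n$ there is a first $j\le N$ with $|v^j-v(jh)|>\zeta$. Pass to a subsequence with $jh\to t$. The earlier cuts are decreasing, so $\rho_j=(\pi\cdot v^j)_+$. Then (B.2) gives $\nabla\Phi_t(v^j)\to0$, a contradiction. ∎

In particular, $ch\le\pi\cdot(d^{j-1}-d^j)\le C_0h$ for $1\le j\le N$ and large $n$.

For a devaluation $d$, define the disjoint cells
$$Q_j=\{\pi:\pi\cdot d^j<\pi\cdot d\le\pi\cdot d^{j-1}\},\qquad1\le j\le N.$$
Let $b(\pi)=\pi\cdot(d^{j-1}-d)/h$ on $Q_j$, and $b=0$ off the cells. The banks in the first $N$ tiers that gain at $d$ and still sell form the set
$$Z(d)=\{i:0<L_i-\pi_i\cdot d\le hb(\pi_i)\}.$$
Put
$$P(d)=\sum_{i\in Z(d)}A_i\pi_i(L_i-\pi_i\cdot d),\qquad\bar P(d)=\tfrac12\int_{\bigcup Q_j}\pi\,b^2f(\pi,\pi\cdot d).$$
Finally, let $\Omega(d,\zeta)$ be the set of $\pi$ with $|\pi\cdot(d-d^j)|\le\zeta h$ for some $0\le j\le N$.

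**Lemma D.2.** *Almost surely the following hold uniformly over $|d|\le n$.*

*(a) Let $V\subseteq\Delta$ be convex and $-2C_0\le a<a'\le2C_0$. The total assets of the sellers with $\pi_i\in V$ and $ah<L_i-\pi_i\cdot d\le a'h$ equal $n$ times the integral of $f$ over this region, up to a uniform error $o(\sqrt n)$.*

*(b) For every small $\zeta>0$ and all large $n$,*
$$|P(d)-\bar P(d)|\le C\big(\zeta+|\Omega(d,5\zeta)|\big).$$
*The same bound holds for the part of $P(d)$ due to banks with $\pi_i\in\Omega(d,\zeta)$.*

**Proof.** Let $\psi$ be a deterministic function bounded by $C$ and supported in a slab $\{L>0,\ |L-\pi\cdot\hat d|\le3C_0h\}$. By Bernstein's inequality, $h\sum_iA_i\psi(\pi_i,L_i)$ is within $\zeta$ of its mean, except with probability $2e^{-c\zeta^2\sqrt n}$. So, almost surely for large $n$, this holds throughout any deterministic family of at most $e^{c\zeta^2\sqrt n/2}$ such functions.

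Round $d$ to a point $\hat d$ of the grid $\zeta h\mathbb Z^k$. There are polynomially many choices. For (a), also round $a,a'$ and approximate $V$ from inside and outside by grid cubes of side $\zeta$. The error is $O(\zeta)\sqrt n$, and $\zeta$ is arbitrary.

For (b) we must also approximate the random cuts. Fix an integer $m$. Round $d^0,d^m,d^{2m},\dots,d^N$ to the same grid and interpolate linearly, obtaining $\hat d^j$. By Lemma D.1, $|\hat d^j-d^j|\le\zeta h$ for large $n$. Consecutive nodes differ by at most $2C_0mh$, so there are at most $(Cm/\zeta)^{k(N/m+1)}$ possible sequences. For large fixed $m$ this is less than $e^{c\zeta^2\sqrt n/4}$.

Let $\psi=h^{-1}\pi_l(L-\pi\cdot d)_+$ when $L$ and $\pi\cdot d$ lie in the same interval $(\pi\cdot d^j,\pi\cdot d^{j-1}]$ with $j\le N$, and $\psi=0$ otherwise. Then $P_l(d)=h\sum_iA_i\psi(\pi_i,L_i)$ and $hn\iint\psi f=\bar P_l(d)+O(h)$. Define $\hat\psi$ in the same way from the rounded data.

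Both functions vanish outside the slab $\{L>0,\ |L-\pi\cdot\hat d|\le2C_0h\}$. Let $\xi$ be the indicator of the types in this slab for which $L$ or $\pi\cdot\hat d$ is within $3\zeta h$ of some $\pi\cdot\hat d^j$. On the slab, $|\psi-\hat\psi|\le\zeta+C\xi$. The cuts are $ch$ apart, so
$$hn\iint\xi f\le C\big(\zeta+|\Omega(d,5\zeta)|\big).$$
Applying the first paragraph to $\hat\psi$, $\xi$ and the slab's indicator proves the first claim. The second follows because $\xi=1$ for banks of $Z(d)$ with $\pi_i\in\Omega(d,\zeta)$. ∎

**Lemma D.3 (Equidistribution).** *Let $d$ depend on $n$, and suppose $\Lambda_n:=\min_{0\le j\le N}|d-d^j|/h\to\infty$. Then $|\Omega(d,\zeta)|\le C\zeta+o(1)$ and*
$$\bar P(d)=\frac13\int_{\bigcup Q_j}\pi\,\sigma(\pi,\pi\cdot d)+o(1).$$

**Proof.** On a nonempty cell $Q_j$ we have $|\pi\cdot(d-d^j)|\le C_0h$. So two coordinates $l,l'$ of $d-d^j$ differ by at least $(\Lambda_n-C_0)h$. Slice $Q_j$ by lines parallel to $e_l-e_{l'}$. Each slice has length $O(1/\Lambda_n)$. The slices that touch the boundary of $\Delta$ lie within $O(1/\Lambda_n)$ of it, so their total measure over all cells is $o(1)$.

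Every other slice runs from $\{\pi\cdot d=\pi\cdot d^{j-1}\}$ to $\{\pi\cdot d=\pi\cdot d^j\}$. Along it, $b$ increases affinely from $0$ to $\pi\cdot v^j$, while $\pi$, $\pi\cdot v^j$ and $f$ vary by $o(1)$. The average of $b^2$ is thus $\frac13(\pi\cdot v^j)^2+o(1)$, and a fraction $O(\zeta)$ of the slice lies in $\Omega(d,\zeta)$. By Theorem 4.1 and Lemma D.1, $\frac12(\pi\cdot v^j)^2f=\sigma(\pi,\pi\cdot d)+o(1)$ on $Q_j$.

A point of $\Omega(d,\zeta)$ outside the cells is within $\zeta h$ of cut $0$ or cut $N$. These points have measure $o(1)$ by (B.1). ∎

### D.2 Proof of Theorem 5.1(a)

Fix a realization for which the lemmas hold. Suppose that for infinitely many $n$ a coalition $S$ from the first $N$ tiers blocks, and write $d=d_S$.

Members with positive sales lie in $Z(d)$ and have $\pi_i\cdot d<\bar L$. The other members have $\pi_i\cdot d\ge L_i>0$. Since $g(d)=\sum_Sx_i(S)\pi_i$,
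$$g(d)\le P(d),\qquad g(d)\cdot d\le\bar L\,|P(d)|_1.\tag{D.1}$$

Trivially $|P(d)|_1\le C\sqrt n$. Each term $g_l(d)d_l$ is nonnegative, and is at least $c|d_l|$ when $d_l\le-1$. Hence $|d|\le n$ for large $n$. Lemma D.2(a) now gives $|P(d)|_1\le C$, so by (D.1) $d$ stays in a compact subset of $(-\infty,1)^k$.

Pass to a subsequence with $d\to d^\circ$ and $\Lambda_n\to\Lambda\in[0,\infty]$. Any member has $\pi_i\cdot d>\pi_i\cdot d^N$, and $d^N\to d(\tau)>0$. So $d^\circ$ has a positive coordinate.

**Case 1: $\Lambda=\infty$.** Lemmas D.2(b) and D.3 give $P(d)-\bar P(d)\to0$. On the cells, $\pi\cdot d$ is bounded away from zero. There $\sigma$ is bounded and upper semicontinuous. By (D.1), Lemma D.3 and Fatou's lemma, $g(d^\circ)\le R(d^\circ)/3$ in every coordinate. This contradicts the hypothesis.

**Case 2: $0<\Lambda<\infty$.** Now $d^\circ=d(t)$ for some $t\le\tau$. Only boundedly many cuts come within $h$ of the hyperplane of $d$, and each has $|d-d^j|\ge\Lambda h/2$. By (B.1), $|\Omega(d,\zeta)|\le C_\Lambda\zeta$ for small $\zeta$. So again $P(d)-\bar P(d)\to0$.

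For small $\zeta$, we have $b\le\pi\cdot v(t)+o(1)$ everywhere and $b\le\pi\cdot v(t)-\zeta+o(1)$ off $\Omega(d,\zeta)$. Consequently
$$\limsup|\bar P(d)|_1<\tfrac12\int(\pi\cdot v(t))^2f_t=|g(d^\circ)|_1.$$
This contradicts (D.1).

**Case 3: $\Lambda=0$.** Here $w=d-d^j=o(h)$ for some $j$. If $w=0$, then $Z(d)$ is empty and (D.1) fails. So assume $w\ne0$.

The banks of $Z(d)$ outside $\mathcal B_j$ satisfy $\pi_i\cdot d<L_i\le\pi_i\cdot d^j$. By Lemma D.2(a), they contribute $o(\sqrt n)|w|$ to $|P(d)|_1$. If $j=0$ there are no other banks in $Z(d)$, so $P(d)\to0$ and (D.1) fails.

Let $j\ge1$. A bank of $\mathcal B_j$ contributes nothing if $\pi_i\cdot w\le0$, and contributes $(x_i-A_i\pi_i\cdot w)_+$ otherwise. In both cases its contribution is at most
$$x_i-\min\{x_i,\ A_i|\pi_i\cdot w|\}.$$
Choose $l$ with $|w_l|=|w|$. By Lemma D.2(a), the banks of $\mathcal B_j$ with $x_i/A_i\ge ch/2$ and $\pi_{il}\ge\frac34$ have total assets of order $\sqrt n$. For them $|\pi_i\cdot w|\ge|w|/2$. Hence
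$$|P(d)|_1\le|g(d^j)|_1-c\sqrt n\,|w|.$$
But (D.1) gives $|P(d)|_1\ge|g(d^j)|_1-C|w|$. These are incompatible for large $n$. ∎

### D.3 Proof of Theorem 5.1(b)

Let $d$ be as in the hypothesis. It is not on the flow, where $R=g$, so $\Lambda_n\to\infty$. Choose $\tau$ with $|d(\tau)|<\frac12\min_ld_l$. The cells then cover $\Delta$ for large $n$, and Lemmas D.2 and D.3 give $P(d)\to R(d)/3$.

Let $S^+$ consist of the banks of $Z(d)$ with $\pi_i\notin\Omega(d,\zeta)$. For a small fixed $\zeta$, Lemma D.2(b) shows that the excess
$$z=\sum_{S^+}A_i\pi_i(L_i-\pi_i\cdot d)-g(d)$$
satisfies $c\mathbf 1\le z\le C\mathbf 1$ for large $n$.

We absorb this excess with banks that become credit creators. Consider the banks with $|\pi_i-z/|z|_1|\le\eta$ and $\eta\le\pi_i\cdot d-L_i\le2\eta$. For each small fixed $\eta$ they number at least $c_\eta n$, uniformly in $z$, and they lie in the first $N$ tiers.

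Let $\eta\to0$ slowly enough that their total purchases $\sum A_i(\pi_i\cdot d-L_i)$ tend to infinity. Add them to $S^+$ one at a time until the purchases first exceed $|z|_1$. The resulting coalition $S$ has $|\Gamma_S(d)|\le C\eta$.

The set $S^+$ has total assets at least $c\sqrt n$, since each member has $L_i-\pi_i\cdot d\le C_0h$. By Lemma D.2(a) and (B.1), its members with $|\pi_i\cdot w|\le\delta|w|$ have assets at most $(C\delta+o(1))\sqrt n$, uniformly in $w\ne0$. Taking $\delta$ small and $w=d-d_S$ gives
$$\Gamma_S(d)\cdot w=\big(\Gamma_S(d)-\Gamma_S(d_S)\big)\cdot w\ge\sum_SA_i(\pi_i\cdot w)^2\ge c\sqrt n\,|w|^2.$$

Thus $|d-d_S|\le C\eta h$. A member of $S^+\cap\mathcal B_j$ has $\pi_i\cdot d>\pi_i\cdot d^j+\zeta h$, so it strictly gains at $d_S$. The added banks have negative sales in $S$ and positive sales in their tiers. Hence $S$ blocks. ∎

### D.4 Proof of Corollary 6.1

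Put $g_*(u)=-\log(1-u)/\beta$. By symmetry, $\int\pi_lf(\pi,u)\,d\pi=\bar f(u)/k$. So $d(t)=u(t)\mathbf 1$ solves (4.1) when $u(0)=\bar L$ and
$$\dot u=-\big(2k\,g_*(u)/\bar f(u)\big)^{1/2}.$$
This path reaches zero at the stated time $T$. It is nested, and by uniqueness it is the perfection flow.

It follows that $\sigma(\pi,L)=k\,g_*(L)f(\pi,L)/\bar f(L)$. Let $d_l>0$ be the largest coordinate of $d$. Then $\pi\cdot d\le d_l$, and symmetry gives $R_l(d)\le\chi\,g_l(d)$. So $\chi<3$ implies the hypothesis of Theorem 5.1(a).

For the last claim, fix $d\in(0,\bar L)^k$ whose coordinates are not all equal. Let $r(\pi,L)$ be the minimum of $|L-\pi\cdot d'|$ over all permutations $d'$ of $d$. Take $f$ proportional to $1+M^2(1-Mr)_+$.

At each level $L$, the set $\{\pi:r<1/M\}$ has measure at most $C/M$. Hence $f/\bar f\ge cM$ on the hyperplane $L=\pi\cdot d$, and $R(d)\ge cM\mathbf 1$. This exceeds $3g(d)$ for large $M$. ∎
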